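# A Dichotomy for Unions of Conjunctive Queries over Probabilistic Preferences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study query evaluation in probabilistic preference databases whose sessions follow the Repeated Insertion Model (RIM). Kenig, Kimelfeld, Ping and Stoyanovich showed that itemwise Conjunctive Queries (CQs) have polynomial data complexity, and that every other CQ is #P-hard, provided that it has a single preference atom and no self joins. We prove a dichotomy that needs neither proviso. Every union of sessionwise CQs, with arbitrary self joins and inequalities, is either computable in polynomial time or #P-hard. The same holds for queries that compare several sessions with a common key, such as two polls of one voter. The boundary is given by a decidable criterion, the finiteness of the *seam number*, and the tractable side includes CQs that are not itemwise. For sessionwise CQs that repeat no ordinary relation, the criterion is a separation test in the Gaifman graph.

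**Keywords:** Probabilistic Databases; Repeated Insertion Model; Self Joins; Complexity Dichotomy

## 1. INTRODUCTION

A poll or a click log rarely determines how a person ranks the available items, so preferences are commonly modeled by distributions over rankings. Kenig, Kimelfeld, Ping and Stoyanovich [8] made such distributions available to relational queries. In their *probabilistic preference database* (PPD), ordinary relations are stored alongside *sessions*, each holding an independent random ranking. In a **RIM**-PPD the rankings follow the Repeated Insertion Model [6].

Their main result concerns *sessionwise* CQs, whose preference atoms all address one session. Such a CQ is tractable if it is *itemwise*, meaning roughly that its ordinary atoms do not connect the compared items. Conversely, a CQ that is not itemwise is #P-hard if it has one preference atom and no self joins. A wider dichotomy was posed there as a direction for research. The restriction is substantial, since any query that compares three items falls outside it.

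Later work concentrated on algorithms. Cohen et al. [4] built a faster engine for itemwise CQs, and Kenig et al. [7] computed the probability of a partial order over RIM. Ping et al. [12] treat non-itemwise CQs as the hard case, and expand them into data-dependent unions of itemwise CQs. To our knowledge, the classification itself has not been extended.

In this paper we classify all unions of sessionwise CQs, with self joins and inequalities. The theorem covers the larger class of *keyed* queries, which may also compare different sessions. Itemwise CQs turn out not to be the right boundary. For example, it is tractable to ask whether a voter prefers two allied candidates to some third candidate, but hard to ask whether a voter prefers them to a specified candidate. A hard CQ can also be a nonredundant disjunct of a tractable union.

Our criterion considers assignments in which each compared item is justified by its own solution of the ordinary atoms. The values on which these solutions disagree form a *seam*. We show that a query is tractable if the databases that falsify it have boundedly many disjoint seams, and hard otherwise.

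Dalvi and Suciu [5] classified unions of CQs over tuple-independent databases, where the randomness has no order structure. For uniform rankings, Liu and Meng [10] extended the hardness of counting linear extensions [2] to every nontrivial ordering constraint. Their constraints can be imposed on arbitrary tuples, whereas a union with self joins can restrict the useful instances, for example to matchings. Such restrictions are powerful: Kun and Nešetřil [9] showed that deciding whether *some* ordering avoids finitely many patterns has no P versus NP-complete dichotomy, unless P = NP. Our reductions therefore encode the input in the insertion probabilities.

We use several known ideas. The algorithm builds on the top matchings and the inference algorithm of [8], combined with inclusion-exclusion as in [12]. Stretching a homogeneous sequence goes back to Ramsey [13]. Lemma 5.3 is an analogue, for rankings, of the relations between sensitivity and certificates of Boolean functions [11]. Deriving hardness from a relation that is not a product is familiar from counting constraint satisfaction [3].

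Our contributions are as follows. First, we prove a decidable dichotomy for keyed queries over **RIM**-PPDs. Second, we deduce a dichotomy for all unions of CQs when the number of sessions is bounded. Third, we give a syntactic criterion for sessionwise CQs that repeat no ordinary relation.

## 2. PRELIMINARIES

We first recall the framework of [8] and the results that we rely on.

### 2.1 Rankings and RIM

A *ranking* is a sequence of distinct items, and $a\succ b$ means that $a$ precedes $b$. The model $\mathsf{RIM}(\boldsymbol\sigma,\Pi)$ builds a ranking of $\sigma_1,\dots,\sigma_m$ in $m$ independent steps. Step $i$ inserts $\sigma_i$ at position $j\in\{1,\dots,i\}$ with probability $\Pi(i,j)$, a rational number given in binary. We use three elementary properties.

- **(R1)** Reversing a RIM ranking, or concatenating independent RIM rankings of disjoint sets, gives a RIM ranking. It suffices to reflect or shift the insertion positions.
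- **(R2)** Items inserted successively at positions $p_1<p_2<\cdots$ end up at exactly these positions. The older items fill the other positions in their previous order.
- **(R3)** Let a run of items occupy positions $p+1,\dots,p+M$. Each of the next $M-1$ insertions, if made at position $p+M$, lands between the first and last items of the run. Indeed, at that time the first is at position at most $p+M-1$ and the last is at position at least $p+M$. We call this *aiming* at the run.

### 2.2 Databases and Queries

A schema has ordinary symbols (*o-symbols*) and preference symbols (*p-symbols*). A *session* is a p-symbol $P$ together with a tuple $\mathbf s$ of values for its session attributes. A **RIM**-PPD consists of facts over the o-symbols and finitely many sessions, each with a RIM model. A possible world draws one ranking per session, independently, and contains $P(\mathbf s;a;b)$ whenever $a\succ b$ in the ranking of $(P,\mathbf s)$.

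A *query* is a Boolean union of CQs. Constants and inequalities $u\ne u'$ are allowed, and every variable must occur in an *o-atom* or a *p-atom*, that is, an atom over an o-symbol or a p-symbol. *Evaluating* a fixed query $Q$ means computing $\Pr(Q)$ for a given **RIM**-PPD. Hardness is under polynomial-time Turing reductions.

In a p-atom $P(\mathbf s;u;u')$, the variables of $\mathbf s$ are *session variables*, and $u,u'$ are *item terms*. A CQ is *sessionwise* if all its p-atoms have the same $P$ and $\mathbf s$. Its *Gaifman o-graph* joins two variables if they share an o-atom. A set of variables is *separated* if every path in this graph between two of its members visits a session variable. A sessionwise CQ without inequalities is *itemwise* if its item variables are separated.

EXAMPLE 2.1. Our running example has a p-symbol $P(\mathsf{voter},\mathsf{date};\mathsf{lcand};\mathsf{rcand})$ and an o-symbol $A$ that lists pairs of allied candidates.

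$$\begin{aligned}
Q_1&\leftarrow A(x,y),\ P(v,w;x;z),\ P(v,w;y;z)\\
Q_2&\leftarrow A(x,y),\ P(v,w;x;\mathtt{Lee}),\ P(v,w;y;\mathtt{Lee})\\
Q_3&\leftarrow Q_2\ \vee\ \big(P(v,w;x;y),\ P(v,w;y;z),\ P(v,w;z;\mathtt{Lee})\big)\\
Q_4&\leftarrow P(v,\mathtt{May};x;y),\ P(v,\mathtt{June};y;x)
\end{aligned}$$

None of these queries is covered by the dichotomy of [8]. □

### 2.3 Known Results

THEOREM 2.2 ([8, Theorem 5.10]). *Fix a directed graph $g$. Given a RIM model and a set $L_u$ of items for each node $u$, one can compute in polynomial time the probability that there are items $\gamma(u)\in L_u$ with $\gamma(u)\succ\gamma(u')$ for all edges $u\to u'$.*

When $g$ is a directed path, we write this event as $[L_1,\dots,L_r]$ and call it a *chain event*. A conjunction of chain events corresponds to a disjoint union of paths. By inclusion-exclusion, any Boolean combination of boundedly many chain events of bounded length is therefore tractable.

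THEOREM 2.3 (Alon [1]). *Consider a finite family of sets, each a nonempty union of at most $k$ closed real intervals. If at most $\nu$ of them are pairwise disjoint, then some set of at most $2k^2\nu$ points meets them all.*

We also use Ramsey's theorem for pairs [13], and the #P-hardness of counting perfect matchings in bipartite graphs [14].

## 3. KEYED QUERIES AND THEIR SEAMS

This section introduces the class of queries that we classify and the parameter that governs their complexity.

### 3.1 Keyed and Ground Queries

DEFINITION 1 (KEYED QUERY). *A query is* keyed *if some session attributes of each p-symbol are designated as its* key*, so that all other session attributes hold constants in every p-atom, and the p-atoms of any one disjunct have the same sequence of terms in their keys.*

Every union of sessionwise CQs is keyed, with all session attributes in the key. The query $Q_4$ is keyed by $\mathsf{voter}$. A query is *ground* if it has no session variables, and it is then keyed with empty keys.

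Let $Q$ be keyed and let $\mathbf c$ be a tuple of values. The *grounding* $Q[\mathbf c]$ keeps the disjuncts without p-atoms. In every other disjunct it substitutes values for the key variables so that the key becomes $\mathbf c$, and it drops the disjunct if this is impossible. Up to renaming the constants that do not occur in $Q$, there are finitely many groundings.

LEMMA 3.1. *Evaluating any grounding of $Q$ reduces to evaluating $Q$. If all groundings can be evaluated in polynomial time, then so can $Q$.*

PROOF. The query $Q[\mathbf c]$ depends only on the sessions with key $\mathbf c$, and it agrees with $Q$ once all other sessions are deleted. For the second claim, first test the disjuncts without p-atoms. If none holds, then independence gives $\Pr(\neg Q)=\prod_{\mathbf c}\Pr(\neg Q[\mathbf c])$, where $\mathbf c$ ranges over the keys in the input. □

### 3.2 Worlds and Clauses

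Let $Q$ be ground. Let $C$ be its set of constants, and number the sessions that it mentions $1,\dots,d$. An *entry* is a pair $(s,a)$ where $a$ is an item of session $s$. A *world* consists of finitely many o-facts and a ranking, possibly empty, for each of the $d$ sessions. We concatenate these rankings into one ranking of entries. By (R1), in a **RIM**-PPD this concatenation follows a RIM model.

A world is *$Q$-free* if it falsifies $Q$. An *embedding* of worlds is an injective renaming of values that fixes $C$ and preserves facts, entries and order. A world that embeds into a $Q$-free world is $Q$-free.

A *clause* of $Q$ is obtained from a disjunct in two steps. First, identify some variables with each other or with members of $C$, without equating the two sides of an inequality. Second, list the distinct pairs (session, item term) of the p-atoms, sorted by session, in an order that satisfies all p-atoms. This list $t_1,\dots,t_r$ is the *chain* of the clause. The *terms* of the clause are its variables and the members of $C$.

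A *witness* of a clause in a world is an injective map $h$ on its terms that fixes $C$, sends its o-atoms to facts, and sends each $t_a=(s,u)$ to an entry $h(t_a)=(s,h(u))$. Being a witness does not depend on the order of the entries. A witness is a *match* if $h(t_1)\succ\cdots\succ h(t_r)$. Thus, $Q$ holds if and only if some clause has a match.

We fix $k\ge3$, linear in the size of $Q$, that bounds the number of o-atoms plus the chain length in every clause. A match then uses at most $k$ facts and entries in total.

### 3.3 The Seam Number

DEFINITION 2 (SEAM NUMBER). *A* hybrid *is a tuple $(h_1,\dots,h_r)$ of witnesses of one clause, with nonempty chain $t_1,\dots,t_r$, such that*
$$h_1(t_1)\succ h_2(t_2)\succ\cdots\succ h_r(t_r).$$
*Its* seam *is the set of all values $h_a(u)$ such that $h_a(u)\neq h_{a'}(u)$ for some $a'$. The* seam number *$\mathrm{sn}(Q)$ is the supremum, over $Q$-free worlds, of the number of hybrids with pairwise disjoint seams.*

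A hybrid has an empty seam exactly when it repeats a single match. Hence, all seams in a $Q$-free world are nonempty.

EXAMPLE 3.2. A grounding of an itemwise CQ has seam number $0$. Each component of its Gaifman o-graph has at most one item variable. Given a hybrid, use $h_a$ on the component whose item variable corresponds to $t_a$, and $h_1$ on the other components. This assignment satisfies the CQ, so $Q$-free worlds have no hybrids. □

EXAMPLE 3.3. Consider groundings of the queries of Example 2.1.

For $Q_1$, suppose that a seam misses the last item. Then $h_1$ sends neither $x$ nor $y$ to that item, and $Q_1$ holds with the last item as $z$. So the seam number is at most $1$.

In a $Q_3$-free world at most two items precede $\mathtt{Lee}$. If a seam missed these items, then $h_1$ would be a match. So the seam number is at most $2$.

For $Q_4$, let both sessions have the ranking $a_1\succ a_2\succ\cdots$. Use $(x,y)\mapsto(a_{2i-1},a_{2i})$ for the May part of the chain and $(x,y)\mapsto(a_{2i},a_{2i-1})$ for the June part. This hybrid has seam $\{a_{2i-1},a_{2i}\}$, so the seam number is infinite. □

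## 4. EVALUATING KEYED QUERIES ON RIM-PPDS

We now state the classification and prove its tractable side.

### 4.1 The Dichotomy

THEOREM 4.1. *Let $Q$ be a keyed query.*

1. *If every grounding of $Q$ has a finite seam number, then $Q$ can be evaluated on* **RIM**-*PPDs in polynomial time.*
2. *Otherwise, evaluating $Q$ on* **RIM**-*PPDs is $\mathrm{FP}^{\#\mathrm P}$-hard.*
3. *Given $Q$, it is decidable, in $\Pi_2^p$, whether the first case holds.*

By Lemma 3.1, it suffices to prove Parts 1 and 2 for ground queries. We prove Part 1 in Section 4.3, and Parts 2 and 3 in Section 5.

COROLLARY 4.2. *For every query $Q$, keyed or not, and every fixed $d$, evaluating $Q$ on* **RIM**-*PPDs with at most $d$ sessions is either in polynomial time or $\mathrm{FP}^{\#\mathrm P}$-hard.*

PROOF. For a set $\Sigma$ of at most $d$ sessions, instantiate the session variables in all ways that put every p-atom in $\Sigma$. The resulting ground query mentions no other sessions, and agrees with $Q$ on databases whose sessions lie in $\Sigma$. Up to renaming there are finitely many sets $\Sigma$. Apply Theorem 4.1 to each. □

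### 4.2 An Explicit Criterion

View the p-atoms of a sessionwise CQ as directed edges between item terms. If there is a directed cycle, then the CQ is unsatisfiable. An item term is *loose* if it is a variable that is not a session variable and occurs in no o-atom. An item variable is *active* if it is not loose and a directed path leads from it to another non-loose term, or from such a term to it.

THEOREM 4.3. *Let $Q$ be a sessionwise CQ with no inequalities, no repeated o-symbol, and no directed cycle of p-atoms. If its active variables are separated, then $Q$ can be evaluated in polynomial time. Otherwise, its evaluation is $\mathrm{FP}^{\#\mathrm P}$-hard.*

The proof is in Appendix A.1. In $Q_2$ the variables $x$ and $y$ are active and adjacent. Together with Example 3.3, this shows that $Q_1$ and $Q_3$ are tractable, while $Q_2$ and $Q_4$ are hard.

Theorems 4.4 and 4.5 of [8] are special cases. The first corresponds to Example 3.2. For the second, if a CQ with one p-atom is not itemwise, then both of its item variables are active.

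### 4.3 Tractability

Let $Q$ be ground with $\mathrm{sn}(Q)=K<\infty$, and fix a **RIM**-PPD. We may assume that no disjunct without p-atoms holds. All possible worlds have the same witnesses, and we can list them in polynomial time.

For a set $X$ of values, the *trace* of a witness $h$ on $X$ is $\{(u,h(u)) : h(u)\in X\}$. The seam of a hybrid misses $X$ if and only if its witnesses all have the same trace on $X$. Group the witnesses by clause and trace. The number of groups is bounded in terms of $Q$ and $|X|$. To a group $H$ assign the chain event $[L_1,\dots,L_r]$ with $L_a=\{h(t_a):h\in H\}$. Then some seam misses $X$ if and only if one of these events holds.

Consider the following deterministic procedure on a possible world. Start with $X=\emptyset$ and repeat these steps, using fixed orders on groups and witnesses.

1. If no event for $X$ holds, stop. Otherwise, take the first group $H$ whose event $[L_1,\dots,L_r]$ holds.
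2. Let $e_1$ be the earliest entry of $L_1$, and let $e_a$ be the earliest entry of $L_a$ after $e_{a-1}$. These entries exist because the event holds.
3. Let $h_a$ be the first witness in $H$ with $h_a(t_a)=e_a$. Add the seam of $(h_1,\dots,h_r)$ to $X$.

If $Q$ holds, then there is an empty seam, and the procedure never stops. If $Q$ fails, then the selected seams are nonempty and pairwise disjoint, so it stops after at most $K$ selections. Hence $\neg Q$ is the disjoint union, over all sequences $T$ of at most $K$ choices $(H,e_1,\dots,e_r)$, of the events "the procedure makes the choices $T$ and then stops."

There are polynomially many sequences $T$. Each determines the successive sets $X$, which have bounded size, and so determines the events tested in Step 1. Step 2 returns $e_1,\dots,e_r$ exactly when
$$[\{e_1\},\dots,\{e_r\}]\ \wedge\ \neg[L_1,\{e_1\}]\ \wedge\ \bigwedge_{a=2}^r\neg[\{e_{a-1}\},L_a,\{e_a\}].$$
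The event of $T$ is therefore a Boolean combination of boundedly many chain events of length at most $k$. Theorem 2.2 gives its probability, and summing over $T$ gives $\Pr(\neg Q)$. This proves Part 1 of Theorem 4.1.

## 5. HARDNESS

Throughout this section $Q$ is ground. We reduce from counting the perfect matchings of a bipartite graph $G$ with vertices $1,\dots,n$ on each side, $m$ edges, and no isolated vertex. We denote their number by $\mathrm{pm}(G)$, and the product of the left degrees by $D$. A *blank* is an entry whose value lies outside $C$ and occurs in no fact and no other entry.

### 5.1 Homogeneous Sequences

A *bundle* is a list of at most $k$ witnesses of one clause. Consider bundles $(h_{i,1},\dots,h_{i,\ell})$ of the same clause and length, for $i=1,\dots,N$, where $N\geq3$. They form a *homogeneous sequence* if the truth of each statement
$$h_{i,a}(u)=h_{j,a'}(u')\qquad\text{or}\qquad h_{i,a}(t)\succ h_{j,a'}(t') \tag{1}$$
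depends on $i,j$ only through whether $i<j$, $i=j$ or $i>j$. By Ramsey's theorem, every sufficiently long sequence of bundles has a homogeneous subsequence of length $k$. Homogeneous sequences have the following property.

- **(S)** If $h_{i,a}(u)$ is also a value of another bundle, then $h_{l,a}(u)$ does not depend on $l$.

Indeed, if $h_{i,a}(u)=h_{j,a'}(u')$ with $i<j$, then $h_{1,a}(u)=h_{3,a'}(u')=h_{2,a}(u)$. The case $i>j$ is symmetric.

The world *spanned* by some bundles consists of the facts and entries in the images of their witnesses, with the inherited order.

LEMMA 5.1. *Suppose that a $Q$-free world has a homogeneous sequence of $k$ bundles. For every $N\ge k$ one can construct, in time polynomial in $N$, a $Q$-free world spanned by a homogeneous sequence of $N$ bundles that obeys the same statements* (1).

PROOF. Take formal values $h_{i,a}(u)$ for $i\le N$, keeping the constants. Identify them and order their entries as (1) dictates. We need the identification to be an equivalence relation and the comparisons to induce a linear order. These conditions involve at most three bundles at a time, so they are inherited from the given sequence. Any $k$ of the new bundles span a world isomorphic to the one spanned by the given sequence. A match uses at most $k$ facts and entries, so it would lie in such a world. □

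We can now prove Part 3 of Theorem 4.1. The statements (1) determine whether the bundles are hybrids and whether their seams are disjoint. Hence $\mathrm{sn}(Q)=\infty$ if and only if some $Q$-free world is spanned by a homogeneous sequence of $k$ hybrids with pairwise disjoint seams. A grounding and such a sequence have polynomial size, and $Q$-freeness is in coNP. The hard case is thus recognizable in $\Sigma_2^p$.

### 5.2 Strategy

Two adjacent entries of one session in a $Q$-free world form a *sensitive pair* if exchanging them makes $Q$ true. We distinguish two cases by the following lemmas, proved in Appendices A.2 and A.3.

LEMMA 5.2. *If $Q$-free worlds can have arbitrarily many sensitive pairs, then evaluating $Q$ is $\mathrm{FP}^{\#\mathrm P}$-hard.*

LEMMA 5.3. *If the number of sensitive pairs is bounded, then there is a constant $B$ with the following property. The ranking of every $Q$-free world can be cut into at most $B$ consecutive* blocks*, each inside one session, so that every rearrangement within the blocks leaves the world $Q$-free.*

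For the rest of the section we therefore assume that $\mathrm{sn}(Q)=\infty$ and that the conclusion of Lemma 5.3 holds. We extract two gadgets of constant size. A *switch* ties together the locations of two entries, and a *probe* tests how many entries precede a given entry. Each edge of $G$ gets a switch. The insertion process selects one edge at each left vertex, and the probes check the right vertices.

### 5.3 Switches and Probes

Take a $Q$-free world $W$ with sufficiently many hybrids with pairwise disjoint seams, and cut it into blocks. By the pigeonhole principle and Ramsey's theorem, $k$ of these hybrids $(h_{i,1},\dots,h_{i,r})$ form a homogeneous sequence in which the block of each entry $h_{i,a}(t)$ does not depend on $i$.

Let $U$ be the set of terms on which all $h_{i,a}$ agree. For $u\notin U$, the value $h_{i,a}(u)$ belongs to no other hybrid of the sequence. Otherwise, by (S), it would equal $h_{l,a}(u)$ for all $l$. Since $u\notin U$, it would then lie in one seam, and by homogeneity in all of them.

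The *kernel* consists of the images of the o-atoms and chain elements whose terms all lie in $U$. Let $V$ be the set of remaining chain elements. A *copy* maps $U$ as the hybrids do, and maps the other terms to distinct fresh values. It contributes the images of the remaining o-atoms, and a *$v$-entry* for each $v\in V$.

A *template* is a world that contains the kernel, with finitely many markers, called *holes*, placed in its rankings. A *placement* assigns to each $v\in V$ a hole in the session of $v$. A *filling* by a set $\mathcal S$ of placements adds finitely many copies, each with a placement from $\mathcal S$, and replaces every hole by the entries assigned to it, in any order. The set $\mathcal S$ is *safe* if all its fillings are $Q$-free. An injective placement is *fatal* if adding a single copy with this placement makes $Q$ true.

For placements $\pi_0,\pi_1$, let $V'=\{v:\pi_0(v)\ne\pi_1(v)\}$. For $Z\subseteq V'$, let $\pi_Z$ agree with $\pi_1$ on $Z$ and with $\pi_0$ elsewhere.

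LEMMA 5.4 (SWITCH). *There are a template, placements $\pi_0,\pi_1$ that use no hole for two different members of $V$, and distinct $x,y\in V'$, such that:*

1. *$\{\pi_0,\pi_1\}$ is safe;*
2. *$\pi_Z$ is fatal whenever $y\in Z$ and $x\notin Z$;*
3. *if $|V'|\ge3$, then $\pi_Z$ is fatal whenever $\emptyset\ne Z\ne V'$.*

We may assume that the hole $\pi_0(y)$ precedes $\pi_1(y)$. Otherwise, reverse every session and every p-atom. This preserves the conclusions of Lemmas 5.3 and 5.4, and by (R1) it preserves the complexity.

LEMMA 5.5 (PROBE). *The template of Lemma 5.4 can be chosen to have an entry $b$ between $\pi_0(y)$ and $\pi_1(y)$, and an injective placement $\theta$ that shares no hole with $\pi_0$ or $\pi_1$, such that:*

1. *$\{\pi_0,\pi_1,\theta\}$ is safe;*
2. *the hole $\theta(y)$ immediately precedes $b$;*
3. *$Q$ becomes true if one copy is placed by $\theta$, except that its $y$-entry is put immediately after $b$.*

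The proofs are in Appendices A.4 and A.5.

### 5.4 The Reduction

We take one *edge copy* for each edge of $G$, and $m$ *probe copies*. The o-facts are those of the template and of these copies. The RIM models depend on a positive integer $\lambda$, and perform their insertions in four stages. Positions are counted within the relevant session.

*Stage 1.* Suppose that $\pi_1(x)$ precedes $\pi_0(x)$; otherwise, mirror this stage. For $i=1,\dots,n$, insert the $x$-entries of the edges at left vertex $i$. The $l$th of them goes to a uniformly random position in $\{i,\dots,i+l-1\}$. They form a uniformly ordered run starting at position $i$, and the rest of the stage does not disturb that position. Hence the first $n$ positions hold a set $Y'$ of edges with one uniformly and independently chosen edge at each left vertex.

*Stage 2.* Using (R2), deterministically insert the following entries, so that the $x$-entries of $Y'$ lie in $\pi_1(x)$ and those of the other edges lie in $\pi_0(x)$:

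- the entries of the template;
- the $v$-entries of the edge copies in $\pi_0(v)$, for $v\notin V'$;
- the $v$-entries of the probe copies in $\theta(v)$, for $v\ne y$;
- a run of $M=km+1$ blanks in $\theta(y)$, and in each of $\pi_0(v)$ and $\pi_1(v)$ for $v\in V'\setminus\{x\}$.

Let $p$ be the position of $b$ after this stage. At most $km$ insertions remain, so (R3) lets us aim at all these runs.

*Stage 3.* Process the edges in the order of their right vertices. Suppose that the $l$th edge $e$ has right vertex $j$, and let $w(e)=n-j+1$. Aim its $y$-entry at $\pi_1(y)$ with probability $\lambda^{w(e)}/(1+\lambda^{w(e)})$, and otherwise at $\pi_0(y)$. Then insert the $y$-entry of the $l$th probe at position $p+2l-1-j$. This position is legal, as $p>M\geq n$ and the ranking already has at least $p+2l-1$ entries.

*Stage 4.* For each $v\in V'\setminus\{x,y\}$, aim the $v$-entry of each edge copy at $\pi_0(v)$ or $\pi_1(v)$, with probability $1/2$ each.

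### 5.5 Correctness

Let $Y$ be the set of edges whose $y$-entry is aimed at $\pi_1(y)$. Let $S_j$ be the number of edges of $Y$ at right vertices $1,\dots,j$. Note that $w(Y):=\sum_{e\in Y}w(e)=\sum_jS_j$.

LEMMA 5.6. *If $S_j\le j$ for all $j$, then the $y$-entries of all probes land in $\theta(y)$. Otherwise, $Q$ holds.*

PROOF. Consider the $l$th probe, inserted at right vertex $j$. Suppose that the earlier probes landed in $\theta(y)$, and that $S$ of the first $l$ edges are in $Y$. Then $b$ is at position $p+(l-S)+(l-1)$, so the insertion position is that of $b$ plus $S-j$.

If $S\le j$, then the probe lands before $b$, with $j-S\le M$ entries in between, and so it lies in $\theta(y)$. The count $S$ grows by at most one per edge, and $j$ never decreases. Hence the first violation, if there is one, has $S=j+1$. That probe lands immediately after $b$, and $Q$ holds by Lemma 5.5, whatever is inserted later. □

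Define
$$F(\lambda)=\Pr(\neg Q)\prod_e\big(1+\lambda^{w(e)}\big)=\sum_Y\lambda^{w(Y)}\Pr(\neg Q\mid Y).$$
The conditional probabilities do not depend on $\lambda$. By Lemma 5.6, $F$ is a polynomial of degree at most $n(n+1)/2$. The coefficient of $\lambda^{n(n+1)/2}$ is the sum of $\Pr(\neg Q\mid Y)$ over the sets $Y$ with $S_j=j$ for all $j$, that is, with exactly one edge at each right vertex.

Fix such a set $Y$, and suppose that $Q$ fails. Part 2 of Lemma 5.4 gives $Y\subseteq Y'$. Both sets have size $n$, so $Y=Y'$ is a perfect matching. By Part 3, or directly if $|V'|=2$, the edges of $Y$ are placed by $\pi_1$ and all other edges by $\pi_0$.

Conversely, suppose that the edge copies are placed in this way. By Lemma 5.6, the world is a filling by $\{\pi_0,\pi_1,\theta\}$ with additional blanks. Each blank lies in a hole used by one of these placements, so it can be completed to a copy. The world thus embeds into a filling by a safe set, and $Q$ fails.

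The coefficient of $\lambda^{n(n+1)/2}$ is therefore
$$\frac{\mathrm{pm}(G)}{D\cdot2^{m(|V'|-2)}}\,.$$
We recover it by interpolation from $\lambda=1,\dots,n(n+1)/2+1$. All the instances have polynomial size. This completes the proof of Theorem 4.1.

## 6. CONCLUDING REMARKS

The seam number determines the data complexity of every keyed query over **RIM**-PPDs, and in particular of every sessionwise CQ. Itemwise CQs have seam number zero, and every finite seam number still allows a reduction to inference over labeled RIM.

Two questions remain open. First, our reductions use the freedom of general insertion probabilities. The algorithm applies to the Mallows model, a special case of RIM, but we do not prove the lower bound for it, as [8] does for its fragment. Second, we do not classify queries that are not keyed when the number of sessions is unbounded. Since two-item sessions can simulate independent tuples, such a classification would have to include that of Dalvi and Suciu [5].

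## APPENDIX

## A. ADDITIONAL PROOFS

### A.1 Proof of Theorem 4.3

PROOF. We apply Theorem 4.1. A grounding mentions at most one session, so we identify entries with items.

*The hard case.* Let distinct active variables $x,y$ be connected in the Gaifman o-graph by a path without session variables. Ground $Q$ with distinct fresh constants, and let $\Gamma$ be the component of $x$ and $y$. Take a clause that makes no identifications. Form a world from $2N$ witnesses $f_1,\dots,f_{2N}$ that agree outside $\Gamma$ and have disjoint fresh values on $\Gamma$. Sort its items by their index in the chain.

As $x$ is active, the p-atoms imply a comparison between $x$ and another non-loose term. For each $i\le N$, move $f_i(x)$ to the front or the back of the ranking, so that $f_i$ violates this comparison. For each $i>N$, do the same with $y$.

No o-symbol repeats and $\Gamma$ is connected. Hence any assignment that satisfies the o-atoms agrees with a single $f_i$ on all non-loose terms, and the world is $Q$-free. For $i\le N$, use $f_{N+i}$ at the chain index of $x$ and $f_i$ at all other indices. None of the selected items was moved, so this is a hybrid. Its seam lies in $f_i(\Gamma)\cup f_{N+i}(\Gamma)$. These $N$ seams are disjoint, and $N$ is arbitrary.

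*The tractable case.* Consider any grounding $Q'$ that keeps the CQ. A variable that is active in $Q'$ is active in $Q$: cut the relevant path at the first non-loose term, and note that grounding does not affect loose variables. So each component of the Gaifman o-graph of $Q'$ has at most one active variable. Call an item variable *idle* if it is neither loose nor active.

Let $\ell$ be the number of item terms. In a $Q'$-free world, let $X$ consist of the first $\ell$ and the last $\ell$ items. We show that every seam meets $X$, which gives $\mathrm{sn}(Q')\le2\ell$.

Suppose that the seam of $(h_1,\dots,h_r)$ misses $X$, and view each $h_a$ as an assignment for $Q'$. If $a(u)$ is the chain index of the item term $u$, then $f(u)=h_{a(u)}(u)$ satisfies the p-atoms. Define $g$ on the non-loose terms by using $h_{a(x)}$ on the component of each active variable $x$, and $h_1$ elsewhere. Then $g$ satisfies the o-atoms, and it agrees with $f$ on constants and active variables. For an idle variable $u$, the item $g(u)$ either equals $f(u)$ or lies in the seam, and hence outside $X$.

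Let $Z^-$ be the set of terms reached from an idle variable by a nonempty directed path, and $Z^+$ the set of terms that reach one in this way. By the definition of idle, these sets are disjoint and contain only loose variables. Extend $g$ to each loose variable $z$ as follows.

- If $z\in Z^-$ and the longest path from $z$ has $q$ edges, then $g(z)$ is the item followed by exactly $q$ items. It is no earlier than $f(z)$.
- If $z\in Z^+$ and the longest path to $z$ has $q$ edges, then $g(z)$ is the item preceded by exactly $q$ items. It is no later than $f(z)$.
- Otherwise, $g(z)=f(z)$.

Consider a p-atom that requires $u\succ z$, and suppose that $z\in Z^-$. If $u\in Z^-$, then the atom holds by the choice of path lengths. If not, then either $g(u)$ is no later than $f(u)$, or $g(u)\notin X$ while $g(z)$ is among the last $\ell$ items. The atom holds in both cases. The case $u\in Z^+$ is symmetric. In the remaining case, neither term is idle or in $Z^-\cup Z^+$, so $g$ agrees with $f$ on both. Thus $g$ satisfies $Q'$, a contradiction. □

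### A.2 Proof of Lemma 5.2

PROOF. Let $x\succ y$ be a sensitive pair. Some witness $h$ becomes a match when $x$ and $y$ are exchanged, so $y=h(t_a)$ and $x=h(t_{a+1})$ for some $a$. By Ramsey's theorem, there is a homogeneous sequence of $k$ such witnesses, for distinct pairs, with the same clause and the same $a$.

For any $N\geq k$, Lemma 5.1 now gives a $Q$-free world with witnesses $h_1,\dots,h_N$ and distinct adjacent pairs $x_i\succ y_i$, all in one session, such that exchanging the $i$th pair makes $h_i$ a match. Reversing the numbering if necessary, we have $x_1\succ x_2\succ\cdots$. If $i<i'$ and $l\notin[i,i']$, then an entry of $h_l$ compares in the same way with $x_i$ and with $x_{i'}$. Therefore:

$(*)$ For $i<i'$ and $l\notin[i,i']$, no entry of $h_l$ lies in the closed range from $x_i$ to $x_{i'}$.

*The target world.* Let $L=n+3$ and $N=\max\{k,(2n+1)L\}$. For $i=0,\dots,2n$, let the *pool* $P_i$ consist of $x_{iL+1},\dots,x_{iL+n+2}$. For $i=1,\dots,2n$, let $g_i=h_{iL}$. Let $W^*$ be the $Q$-free world that keeps only the pools and the facts and entries of the $g_i$.

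By (S) and $(*)$, each pool is a run of blanks in $W^*$. By $(*)$, the *segment* between $P_{i-1}$ and $P_i$ consists of entries of $g_i$ that belong to no other $g_{i'}$. Write it as $A_i\,x_{iL}\,y_{iL}\,B_i$.

For odd $i$, call $y_{iL}$ and the entries of $A_i$ *late*. For even $i$, call $x_{iL}$ and the entries of $B_i$ late. Omit one blank from each of $P_0,P_2,\dots,P_{2n-2}$. All remaining entries are *early*.

*The model.* The o-facts and the other sessions are fixed as in $W^*$. In the session of the pools, first insert the early entries in their order. Next, for each left vertex of $G$, insert a blank aimed at $P_{2j-2}$, where $j$ is a uniformly random neighbor of that vertex. This is allowed by (R3), since each pool has at least $n+1$ early entries. Finally, insert the late entries at their positions in $W^*$, using (R2).

*The analysis.* Let $\delta_j$ be the number of left vertices that choose a neighbor in $\{1,\dots,j\}$, minus $j$. All $\delta_j$ vanish exactly when the choices form a perfect matching. In that case the resulting world is isomorphic to $W^*$, and $Q$ fails.

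Call a position *free* if it holds no late entry. Compared with $W^*$, each early entry outside the pools is shifted along the free positions by at most $n$. For early entries of segments $2j-1$ and $2j$, the shift is exactly $\delta_j$.

If $\delta_j>0$, let $i=2j-1$; then $x_{iL}$ moves past $y_{iL}$. If $\delta_j<0$, let $i=2j$; then $y_{iL}$ moves ahead of $x_{iL}$. In both cases the entries of segment $i$ appear in the order $A_i\,y_{iL}\,x_{iL}\,B_i$.

The other entries of $g_i$ in this session are early, so they keep their order relative to all early entries. In $W^*$ a whole pool separates them from segment $i$, so a shift of at most $n$ also keeps their order relative to its late entries. Thus $g_i$ is a match.

We conclude that $\Pr(\neg Q)=\mathrm{pm}(G)/D$. □

### A.3 Proof of Lemma 5.3

PROOF. Let $\nu$ bound the number of sensitive pairs, and fix a $Q$-free world. For a witness $h$, let $p_a$ be the position of $h(t_a)$, and define the set of reals
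$$J(h)=\bigcup_{a\,:\,p_a>p_{a+1}}[p_{a+1},p_a].$$
It is nonempty because $h$ is not a match. Each of its components lies within one session, since chains are sorted by session.

If $a<a'$ and $p_a>p_{a'}$, then the walk $p_a,p_{a+1},\dots,p_{a'}$ descends through all of $[p_{a'},p_a]$, so this interval lies in $J(h)$. Hence $h$ can be turned into a match by sorting within the components of $J(h)$. Fix a sequence of adjacent exchanges that does so.

Suppose that $J(h_1),\dots,J(h_N)$ are pairwise disjoint. Join $i\neq i'$ if an entry of one of the two witnesses has its position in the set $J$ of the other. This graph has at most $kN$ edges, so by Turán's theorem it has an independent set $I$ of size at least $N/(2k+1)$. For $i\in I$, the exchanges of $h_i$ move no entry of another witness in $I$, and they commute with the exchanges of those witnesses.

Perform an initial part of each sequence, for $i\in I$, with the largest total length that leaves the resulting world $Q$-free. No sequence is complete, as that would give a match. By maximality, the next exchange of each sequence is a sensitive pair. Thus $N\le(2k+1)\nu$.

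By Theorem 2.3, at most $2k^2(2k+1)\nu$ points meet all the sets $J(h)$. Rounding down, we may take them to be positions. Make each of them a singleton block, and also cut between sessions. This gives boundedly many blocks. For every witness $h$, some $h(t_{a+1})$ lies in an earlier block than $h(t_a)$. So no rearrangement within blocks creates a match. □

### A.4 Proof of Lemma 5.4

PROOF. We proceed in three steps.

*An initial template.* For $a\le r$ and $v\in V$, put a new hole $o(a,v)$ at the location of the entry $h_{1,a}(v)$ in $W$, ordering holes at the same location arbitrarily. Delete everything except the kernel and the holes. Let $\Omega$ be the set of placements that send each $v$ to one of $o(1,v),\dots,o(r,v)$. All of them are injective. The placement that sends each $t_a\in V$ to $o(a,t_a)$ is fatal, since $(h_{1,1},\dots,h_{1,r})$ is a hybrid.

Let $\rho_a(v)=o(a,v)$. We claim that $\mathcal S=\{\rho_1,\dots,\rho_r\}$ is safe. A match involves at most $k$ copies, so it suffices to consider fillings with at most $k$ copies. If the $i$th copy has placement $\rho_a$, map it onto $h_{i,a}$. This map is injective, because different hybrids share no values outside the image of $U$. It preserves facts, and sends each added entry into the block in which its hole was put. So the filling embeds into a rearrangement of $W$ within blocks, which is $Q$-free.

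*Deciding every placement.* Process each $\pi\in\Omega\setminus\mathcal S$ in turn. If $\mathcal S\cup\{\pi\}$ is safe, add $\pi$ to $\mathcal S$. Otherwise, take a filling by $\mathcal S\cup\{\pi\}$ that satisfies $Q$ and has the fewest copies placed by $\pi$. Select one of these copies, and make all other copies part of the template. Remove the selected copy, and put each hole $\pi(v)$ where its $v$-entry was. Put every other hole at the end of its former content.

Now $\pi$ is fatal, and the placements that were fatal remain so. The set $\mathcal S$ remains safe, since its new fillings are old fillings by $\mathcal S\cup\{\pi\}$ with fewer copies placed by $\pi$. At the end, $\mathcal S$ is safe, and $\Omega\setminus\mathcal S$ is a nonempty set of fatal placements.

*A minimal pair.* Every member of $\Omega$ is obtained from $\rho_1$ by replacing one coordinate at a time with that of some $\rho_a$. As $\mathcal S\neq\Omega$, there are $\pi_0,\pi_1\in\mathcal S$ for which some $\pi_Z$ is fatal. Choose them with $|V'|$ minimal. Clearly $|V'|\ge2$. If $|V'|=2$, name its elements $x,y$ so that $\pi_{\{y\}}$ is fatal.

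Let $|V'|\ge3$, and call $Z$ *good* if $\pi_Z\in\mathcal S$. By minimality, if two good sets are not complementary in $V'$, then every set between their intersection and their union is good.

Suppose that some $Z$ with $\emptyset\ne Z\ne V'$ is good. Exchanging $\pi_0$ and $\pi_1$ if necessary, $Z$ contains distinct elements $v,v'$. Comparing $\emptyset$ with $Z$ shows that $\{v\}$ and $\{v'\}$ are good. Comparing these with $V'$ shows that all sets containing $v$ or $v'$ are good. In particular $V'\setminus\{v\}$ is good, and comparing it with $\emptyset$ shows that all sets avoiding $v$ are good. Then all sets are good, a contradiction. This proves Part 3, and Part 2 follows for any distinct $x,y\in V'$. □

### A.5 Proof of Lemma 5.5

PROOF. In the template of Lemma 5.4, add a hole between every two adjacent entries that lie between $\pi_0(y)$ and $\pi_1(y)$. Call the result $T$. Let $o_0=\pi_0(y),\dots,o_q=\pi_1(y)$ be all the holes in this stretch, in order. Consecutive ones are separated by at most one entry.

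Let $\theta_j$ be $\pi_0$ with $y$ redirected to $o_j$. Then $\theta_0=\pi_0$, and $\theta_q=\pi_{\{y\}}$ is fatal. Let $j<q$ be the largest index such that $\mathcal S=\{\pi_0,\pi_1,\theta_j\}$ is safe, and let $o=o_{j+1}$.

Below, fillings of $T$ are by $\mathcal S\cup\{\theta_{j+1}\}$, which is not safe. The $y$-entries of the copies placed by $\theta_{j+1}$ are called *strays*. They all lie in $o$, and a filling without strays is $Q$-free. A filling is *tidy* if each stray precedes every other entry of its own copy that lies in $o$.

*Some tidy filling satisfies $Q$.* Let $\Phi_0$ be any filling that satisfies $Q$. Form $B$ layers of copies, each with the same placements as $\Phi_0$. In every hole put the layers one after another, and within each layer put the strays first. This filling is tidy. If it were $Q$-free, then the at most $B-1$ cuts of Lemma 5.3 would leave all runs of some layer uncut. Rearranging these runs as in $\Phi_0$ would make $Q$ true, contradicting that lemma.

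*An extremal filling.* The *cost* of a filling with strays is the pair $(\alpha,\beta)$. Here $\alpha$ is the number of non-strays in $o$ before the last stray, and $\beta$ is the length of the last maximal run of strays. Let $\Phi$ be a tidy filling that satisfies $Q$ and has lexicographically least cost $(\alpha,\beta)$. Let $y^*$ be the first stray of its last run.

If $\alpha>0$, let $b$ be the non-stray of $o$ immediately before $y^*$. By tidiness, $b$ is not in the copy of $y^*$. If $\alpha=0$, then all strays are at the start of $o$. In this case an entry of $T$ must separate $o_j$ from $o$, since otherwise the strays could be assigned to $o_j$, making $\Phi$ a filling by $\mathcal S$. Let $b$ be that entry. In both cases, $b$ immediately precedes $y^*$.

*The new template.* Make all copies of $\Phi$ part of the template, except the copy of $y^*$, which is removed. For $v\ne y$, put a new hole $\theta(v)$ where its $v$-entry was. Put each old hole at the end of its former content. Finally, put a new hole $\theta(y)$ immediately before $b$.

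The entry $b$ lies between $\pi_0(y)$ and $\pi_1(y)$, and fatal placements remain fatal. Part 2 holds by construction. Part 3 holds because the world that it describes is isomorphic to $\Phi$.

*Safety.* Let $\Psi$ be a filling of the new template by $\{\pi_0,\pi_1,\theta\}$. It is also a filling of $T$, in which the copies placed by $\theta$ count as placed by $\theta_{j+1}$ if $\alpha>0$, and by $\theta_j$ if $\alpha=0$.

Within $o$, the newly added strays lie before $b$. All other newly added entries of $o$ lie after the last run of strays of $\Phi$, by the tidiness of $\Phi$ and the location of the old hole. In particular, $\Psi$ is tidy.

If $\beta\ge2$, then the last run has lost $y^*$, so $\Psi$ has cost $(\alpha,\beta-1)$. If $\beta=1$, then every stray of $\Psi$ precedes $b$. So either $\Psi$ has no strays, or the first coordinate of its cost is less than $\alpha$. In every case $\Psi$ is $Q$-free, by the safety of $\mathcal S$ or the minimality of $\Phi$. This proves Part 1. □
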